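# Topological type of the fixed point set of a multivalued contraction with homeomorphic convex values in a separable Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a multivalued contraction of a closed convex subset of a separable Hilbert space, with nonempty closed bounded convex values. We prove that if all values of $T$ are homeomorphic to one space $K$, then the fixed point set of $T$ is also homeomorphic to $K$. Every contraction constant less than one is allowed, and no endpoint condition is imposed. When $K$ is a point, this is Banach's principle. Under the stated assumptions it sharpens Ricceri's theorem that the fixed point set is an absolute retract. The conclusion fails for nonexpansive mappings. For nonexpansive mappings with values as above, it holds for the viscosity regularization of a common fixed point and monotone equilibrium problem.

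**MSC:** 47H10; 47H04; 54C60; 57N20

**Keywords:** multivalued contraction; fixed point set; endpoint condition; Hilbert cube; Ky Fan inequality

## 1 Introduction

In 1969, Nadler [1] extended the existence part of Banach's contraction principle to multivalued mappings. Let $C$ be a nonempty closed convex subset of a separable real Hilbert space $H$. We write $CC(C)$ for the family of nonempty closed bounded convex subsets of $C$, with the Hausdorff metric $d_H$. A mapping $T:C\to CC(C)$ is a *$k$-contraction*, where $0<k<1$, if

$$d_H(Tx,Ty)\le k\|x-y\|,\quad \forall x,y\in C.$$

It is *nonexpansive* if this holds with $k=1$. Its fixed point set is $F(T)=\{x: x\in Tx\}$.

Vahidi, Latif and Eslamian [2] studied a viscosity scheme for a common solution of three problems: a Ky Fan inequality, and the fixed point problems of a strict pseudo-contraction and of a multivalued nonexpansive mapping $T$. They assume the *endpoint condition* $Tp=\{p\}$ at the solutions. Alternatively, as in [3], they assume that the nearest point mapping $P_T$, which satisfies this condition automatically, is nonexpansive. Either assumption makes the solution set convex.

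The endpoint condition is severe: a contraction that satisfies it at one point has no other fixed point. Viscosity methods rest on replacing $T$ by contractions such as $\vartheta h+(1-\vartheta)T$. It is therefore natural to ask what replaces uniqueness for these contractions when the condition is dropped.

Schirmer [4] studied this question on the real line. The basic general result is the following.

**Theorem 1.1** (Ricceri [5], Saint Raymond [6]) *The fixed point set of a contraction with nonempty closed convex values in a Banach space is an absolute retract. It is compact if the values are compact.*

Lower bounds for the dimension of fixed point sets appear in [7, 8], and a version of Ricceri's theorem for decomposable values appears in [9]. These results do not identify $F(T)$ up to homeomorphism, and to our knowledge this has not been done in general.

In this paper, we prove that *if all values of a contraction $T:C\to CC(C)$ are homeomorphic to $K$, then so is $F(T)$*. The fixed point set is then a finite-dimensional cube, the Hilbert cube $Q=[0,1]^{\mathbb N}$, or $\ell_2$. For constant $T$, this is the classification of closed bounded convex sets due to Keller [10] and to Dobrowolski and Toruńczyk [11]. We also obtain an exact formula for $\dim F(T)$, and we identify the solution set of the regularized form of the problem in [2].

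A natural attempt is to parametrize the values by single-valued contractions and apply Banach's principle to each. However, Lipschitz selectors of convex sets lose a factor that grows with the dimension, and they do not exist in infinite dimensions [12]. We proceed without them.

For finite-dimensional values, the main difficulty is the corners of $F(T)$, which we flatten by removing normal directions in thin spherical shells. Siebenmann's bundle theorem [14] then applies. The stability theorem for smooth systems of inequalities in [13] is an earlier result in this spirit. For infinite-dimensional values, we construct continuous families of fixed points with finitely many prescribed coordinates, and use Toruńczyk's characterizations [15, 16].

## 2 Preliminaries

We denote by $\mathrm{Proj}_A$ the metric projection onto a closed convex set $A$, and put $I=[0,1]$. AR and ANR mean absolute retract and absolute neighborhood retract for metrizable spaces. Relations between functions on a space $Z$ are understood pointwise.

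Replacing $T$ by $T\circ\mathrm{Proj}_C$ changes neither its family of values nor its fixed points. In this section, $T:H\to CC(H)$ is a $k$-contraction.

**Lemma 2.1** *The mapping $(A,y)\mapsto\mathrm{Proj}_Ay$ is continuous on $CC(H)\times H$.*

*Proof* Let $a=\mathrm{Proj}_Ay$ and $b=\mathrm{Proj}_By$. Then $\langle y-a,b-a\rangle\le\|y-a\|\,d_H(A,B)$. Adding the symmetric inequality gives $\|a-b\|^2\le(\|y-a\|+\|y-b\|)\,d_H(A,B)$. Moreover, each projection is nonexpansive. □

The next lemma is Nadler's iteration applied to several points at once.

**Lemma 2.2** *Let $Z$ be a metric space. Let $x,u_0,\dots,u_m:Z\to H$ and $b_0,\dots,b_m:Z\to I$ be continuous, with $u_i\in Tx$ and $\sum b_i=1$. Put $\rho=\|x-\sum b_iu_i\|$. Then there are continuous $x',u_i':Z\to H$ such that*

$$u_i'\in Tx',\qquad x'=\sum b_iu_i',\qquad \|x'-x\|\le\frac{\rho}{1-k},\qquad\|u_i'-u_i\|\le\frac{\rho}{1-k}.$$

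*In particular, $x'\in F(T)$.*

*Proof* Starting from the given functions, put $x^{j+1}=\sum b_iu_i^j$ and $u_i^{j+1}=\mathrm{Proj}_{Tx^{j+1}}u_i^j$. Then $\|u_i^{j+1}-u_i^j\|\le k\|x^{j+1}-x^j\|$, and hence $\|x^{j+1}-x^j\|\le k^j\rho$. The iterates are continuous and converge locally uniformly. Their limits have the stated properties. □

We need Theorem 1.1 in the following form.

**Lemma 2.3** *There is a retraction $\Pi:H\to F(T)$ with $\|\Pi x-x\|\le\operatorname{dist}(x,Tx)/(1-k)$. The set $F(T)$ is a closed bounded AR, and it is compact if all values of $T$ are compact.*

*Proof* Apply Lemma 2.2 with $Z=H$, $m=0$ and $u_0=\mathrm{Proj}_{Tx}x$. A retract of $H$ is a closed AR. Every fixed point satisfies

$$(1-k)\|x\|\le\sup_{y\in T0}\|y\|. \tag{1}$$

Suppose that the values are compact and that finitely many balls of radius $r$, with centers $x_i$, cover $F(T)$. Then $F(T)$ lies within $kr$ of the compact set $\bigcup Tx_i$, so finitely many balls of radius $(1+k)r/2$ cover it. Thus $F(T)$ is totally bounded. □

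**Lemma 2.4** [15, 16]

(i) *A compact AR $X$ is homeomorphic to $Q$ if, for every $n$, any two continuous maps $I^n\to X$ can be uniformly approximated by continuous maps with disjoint images.*

(ii) *Let $X$ be a separable completely metrizable ANR. Suppose that, for every open cover $\mathcal V$ and all continuous $g_n:I^n\to X$, $n\ge1$, there are continuous $\tilde g_n:I^n\to X$ that are $\mathcal V$-close to $g_n$ and whose images form a discrete family. Then $X$ is an $\ell_2$-manifold. An $\ell_2$-manifold that is an AR is homeomorphic to $\ell_2$.*

**Lemma 2.5** [14, Corollary 6.14] *Let $M$ be a compact metric space and let $\mathrm{pr}:M\to I$ be a continuous surjection. Suppose that every point has an open neighborhood homeomorphic to $J\times V$, with $J$ open in $I$ and $V$ open in a closed half-space of $\mathbb R^d$, in such a way that $\mathrm{pr}$ becomes the projection onto $J$. Then $\mathrm{pr}$ is a locally trivial bundle. In particular, its fibers are homeomorphic.*

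A bifunction $f:C\times C\to\mathbb R$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

**Lemma 2.6** [17] *Let $f$ be monotone and continuous, with $f(x,x)=0$ and $f(x,\cdot)$ convex, and let $\omega>0$. For each $u\in H$, exactly one $x\in C$ satisfies*

$$f(x,y)+\langle\omega x-u,y-x\rangle\ge0,\quad\forall y\in C,$$

*and the mapping $u\mapsto x$ is $(1/\omega)$-Lipschitz.*

The last two lemmas contain the new constructions. The first one flattens corners.

**Lemma 2.7** *Let $E$ be a finite-dimensional Euclidean space, $n_0\in E$ a unit vector and $J$ a compact interval. Let $R:J\times E\to CC(E)$ be continuous and a $k$-contraction in its second variable. Put*

$$\varphi(t,x,n)=\langle n,x\rangle-\max_{y\in R(t,x)}\langle n,y\rangle,$$

$$m_\ell(t,x)=\max\{\varphi(t,x,n_0+u):u\perp n_0,\ \|u\|\le\ell\}.$$

*For every $L>0$, there is a homeomorphism of $J\times E$ that preserves $t$ and maps $\{m_L\le0\}$ onto $J\times\{x:\langle x,n_0\rangle\le0\}$.*

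*Proof* Put $\gamma=(1-k)/2$ and $\Gamma=2(1+L)$. For $0\le\ell\le L$, the function $m_\ell$ is continuous and $\Gamma$-Lipschitz in $x$. Since $\varphi$ is concave in $n$, the function $\ell\mapsto m_\ell$ is concave and nondecreasing. If $\|n\|\ge1$, $\|v\|\le1$ and $\|v-n/\|n\|\|\le\gamma$, then

$$\varphi(t,x+sv,n)-\varphi(t,x,n)\ge s\bigl(\langle n,v\rangle-k\|n\|\bigr)\ge\gamma s,\quad s\ge0. \tag{2}$$

We shall also use that $n\mapsto n/\|n\|$ is nonexpansive on $\{\|n\|\ge1\}$.

Choose $0<\eta<\min\{L,\gamma\}$ with $8L\eta<\gamma^2$. By (2), $m_\eta$ increases at rate at least $\gamma$ in the direction $n_0$. Therefore

$$(t,x)\mapsto\bigl(t,\ x+(m_\eta(t,x)-\langle x,n_0\rangle)n_0\bigr)$$

is a homeomorphism that maps $\{m_\eta\le0\}$ onto the required set. We pass from $L$ to $\eta$ in finitely many steps. It suffices to find a $t$-preserving homeomorphism $\Psi$ with $m_{\ell'}\circ\Psi=m_\ell$ whenever

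$$\eta\le\ell'<\ell\le L,\qquad \ell-\ell'\le\frac{\gamma\eta}{4\Gamma}.$$

Put $w=m_\ell-m_{\ell-\eta}$ and $O=\{w>0\}$. By concavity,

$$0\le m_\ell-m_{\ell'}\le\frac{\ell-\ell'}{\eta}\,w\le\frac{\gamma w}{4\Gamma}. \tag{3}$$

Fix $(t,x)\in O$. Call $n=n_0+u$ *active* if it attains the maximum defining $m_\ell(t,x)$ or $m_{\ell'}(t,x)$. By (3), each such $u$ belongs to the convex set

$$\{u\perp n_0:\ \|u\|\le\ell,\ \varphi(t,x,n_0+u)>m_{\ell-\eta}(t,x)\}.$$

This set misses the ball of radius $\ell-\eta$. Hence any two of its points satisfy

$$\|u-u'\|^2=2\|u\|^2+2\|u'\|^2-\|u+u'\|^2\le4\ell^2-4(\ell-\eta)^2\le8L\eta<\gamma^2.$$

So one unit vector is at distance less than $\gamma$ from $n/\|n\|$ for all active $n$. The sets of active vectors are compact and upper semicontinuous, so the same unit vector works near $(t,x)$. A partition of unity now gives a locally Lipschitz field $v:O\to E$ with $\|v\|\le1$ and $\|v-n/\|n\|\|\le\gamma$ for all active $n$.

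Consider the trajectories of $dx/ds=v(t,x)$ with $t$ fixed. By (2), the lower right Dini derivatives of $m_\ell$ and $m_{\ell'}$ along them are at least $\gamma$. Since $w$ is $2\Gamma$-Lipschitz in $x$, the trajectory through $(t,x)$ exists in $O$ for $|s|\le w(t,x)/(4\Gamma)$. By (3), within this time it meets a point $\Psi(t,x)$ at which $m_{\ell'}$ equals $m_\ell(t,x)$. This point is unique on the whole trajectory. Continuity of the flow and strict monotonicity make $\Psi$ continuous on $O$. Interchanging $m_\ell$ and $m_{\ell'}$ gives a continuous inverse.

Both maps move $(t,x)$ by at most $w(t,x)/(4\Gamma)$. They therefore extend continuously by the identity outside $O$, where $m_\ell=m_{\ell'}$. □

For the second construction, fix $\theta\in(0,\frac12]$ with $\mu:=(1+2\theta)k<1$. Given $N\ge1$ and $c>0$, put

$$\delta=\frac{\theta c}{2\sqrt N},\qquad\kappa=\frac{(1-\mu)\delta}{4}. \tag{4}$$

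**Lemma 2.8** *Let $e_1,\dots,e_N$ be orthonormal, $p_0\in H$, $p_i=p_0+ce_i$, and $\pi y=(\langle y,e_i\rangle)_{i=1}^N$. On a metric space $Z$, let $x,u_0,\dots,u_{N+1}:Z\to H$ and $b_0,\dots,b_{N+1}:Z\to I$ be continuous, with*

$$u_i\in Tx,\qquad\sum b_i=1,\qquad x=\sum b_iu_i,\qquad\|u_i-p_i\|\le\delta/2\quad(0\le i\le N).$$

*Let $\xi:Z\to\mathbb R^N$ be continuous, and put $\rho=\|\xi-\pi x\|$.*

(i) *If $\rho\le\kappa\min_{0\le i\le N}b_i$, there is a continuous $\tilde x:Z\to F(T)$ with $\pi\tilde x=\xi$ and $\|\tilde x-x\|\le2\rho/(1-\mu)$.*

(ii) *If $N=1$ and $\rho\le\kappa b_0$, the same holds with $\pi\tilde x\ge\xi$ in place of $\pi\tilde x=\xi$.*

*Proof* Let $D=\{y:\pi y=\xi\}$ in case (i), and $D=\{y:\pi y\ge\xi\}$ in case (ii). Starting from the data, we construct $x^j$, points $u_i^j\in Tx^j$ and weights $b_i^j$ with sum one. We maintain the conditions

$$b_i^j\ge0\ \text{ for all } i,\qquad\|u_i^j-p_i\|\le\delta\ \text{ for } i\le N. \tag{5}$$

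Put $y^j=\sum b_i^ju_i^j$, and define $A_j:\mathbb R^N\to H$ by $A_ja=c^{-1}\sum_{i=1}^Na_i(u_i^j-u_0^j)$. By (4) and (5), $\|A_j-\pi^*\|\le\theta$, so $\|(\pi A_j)^{-1}\|\le2$. Set

$$a=(\pi A_j)^{-1}\pi(\mathrm{Proj}_Dy^j-y^j),\qquad x^{j+1}=y^j+A_ja,\qquad u_i^{j+1}=\mathrm{Proj}_{Tx^{j+1}}u_i^j.$$

To obtain the new weights, add $a_i/c$ to $b_i^j$ for $1\le i\le N$, and subtract $\sum a_i/c$ from $b_0^j$. Then $x^{j+1}=\sum b_i^{j+1}u_i^j$. Moreover,

$$x^{j+1}-\mathrm{Proj}_Dy^j=(\mathrm{Id}-\pi^*\pi)(A_j-\pi^*)a,\qquad\|a\|\le2\operatorname{dist}(y^j,D). \tag{6}$$

In particular, $x^{j+1}\in D$.

We prove by induction that (5) holds together with

$$\operatorname{dist}(y^j,D)\le\mu^j\rho,\qquad\|\mathrm{Proj}_Dy^j-x^j\|\le\mu^j\rho. \tag{7}$$

This is clear for $j=0$, since $y^0=x^0$. Assume it up to index $j$. By (6),

$$\|x^{j+1}-x^j\|\le(1+2\theta)\mu^j\rho,\qquad\|u_i^{j+1}-u_i^j\|\le\mu^{j+1}\rho.$$

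Up to index $j+1$, each of $x$ and $u_i$ has thus moved by at most $2\rho/(1-\mu)\le\delta/2$. Each weight has changed by at most

$$\frac{2\sqrt N\rho}{c(1-\mu)}\le\frac\rho\kappa.$$

The weight $b_{N+1}$ never changes. In case (ii) we have $a\ge0$, so $b_1$ never decreases. Hence (5) holds for $j+1$. Nonnegativity of the weights gives $\|y^{j+1}-x^{j+1}\|\le\mu^{j+1}\rho$. Since $x^{j+1}\in D$, this proves (7) for $j+1$.

All iterates are continuous on $Z$ and converge locally uniformly. The limit $\tilde x$ lies in $D$ and is a convex combination of points of $T\tilde x$. □

## 3 Main results

The dimension of a convex set means the dimension of its affine hull.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space $H$, and let $T:C\to CC(C)$ be a $k$-contraction.*

(i) *If all values of $T$ have the same finite dimension $d$, then $F(T)$ is homeomorphic to $I^d$.*

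(ii) *If all values are compact and $Tp$ is infinite-dimensional for each $p\in F(T)$, then $F(T)$ is homeomorphic to $Q$.*

(iii) *If $Tp$ is noncompact for each $p\in F(T)$, then $F(T)$ is homeomorphic to $\ell_2$.*

*Proof* We may assume that $C=H$. Write $F=F(T)$.

**Proof of (i).** For $d=0$ this is Banach's principle, so let $d\ge1$. Put

$$F_t=\{x:x\in T(tx)\},\qquad M=\{(t,x)\in I\times H:x\in F_t\}.$$

By Lemma 2.3 and (1), the sets $F_t$ are nonempty, compact and uniformly bounded, and

$$\operatorname{dist}(x,F_s)\le\frac{k|t-s|\,\|x\|}{1-k},\quad x\in F_t.$$

Hence $M$ is compact. We have $F_1=F$, while $F_0=T0$ is homeomorphic to $I^d$. It suffices to verify the local hypothesis of Lemma 2.5.

Fix $(t_0,p)\in M$. Put $W(t,x)=T(t(p+x))-p$ and $K=W(t_0,0)$, so that $0\in K$. We study the inclusion $x\in W(t,x)$ near $(t_0,0)$. Let $E$ be the span of $K$, and let $P$ and $P^\perp$ be the orthogonal projections onto $E$ and $E^\perp$. Choose $\tau>0$ with

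$$k+\tau<1,\qquad k_1:=\frac{1+\tau}{1-\tau}\sqrt{k^2+2\tau}<1.$$

*Step 1. Reduction to $E$.* Near $(t_0,0)$, the linear space parallel to the affine hull of $W(t,x)$ is the graph of a linear map $\Lambda(t,x):E\to E^\perp$. This map is continuous in $(t,x)$, Lipschitz in $x$ uniformly in $t$, and zero at $(t_0,0)$.

To see this, project $d+1$ affinely independent points of $K$ onto $W(t,x)$. They stay affinely independent, and so they span its affine hull. The map $\Lambda$ is a smooth function of such a tuple. Projecting the tuple further onto $W(t,x')$ moves each point by at most $k\|x'-x\|$, which gives the Lipschitz bound.

The vector

$$G(t,x)=(P^\perp-\Lambda(t,x)P)(x-y),\quad y\in W(t,x),$$

does not depend on $y$. It is continuous in $(t,x)$, and it vanishes exactly when $x$ lies in the affine hull of $W(t,x)$. For $y\in W(t,x)$ and $y'=\mathrm{Proj}_{W(t,x')}y$, write $X=x'-x$ and $Y=y'-y$. Then $\|Y\|\le k\|X\|$, and

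$$G(t,x')-G(t,x)-P^\perp(X-Y)=-\Lambda(t,x')P(X-Y)-\bigl(\Lambda(t,x')-\Lambda(t,x)\bigr)P(x-y).$$

Consequently, there is $r>0$ such that

$$\|G(t,x')-G(t,x)-P^\perp(X-Y)\|\le\tau\|X\| \tag{8}$$

whenever $|t-t_0|$, $\|x\|$, $\|x'\|$ and $\|y\|$ are at most $2r$.

For $(t,x)$ close to $(t_0,0)$, the set $W(t,x)$ contains a point of norm at most $2r$. By (8), for $(t,e)\in I\times E$ near $(t_0,0)$, the map $z\mapsto z-G(t,e+z)$ is a $(k+\tau)$-contraction on a fixed small closed ball about $0$ in $E^\perp$. Since $G(t_0,0)=0$, it maps that ball into itself when $(t,e)$ is close enough to $(t_0,0)$. So the zero set of $G$ is locally the graph $x=e+\psi(t,e)$ of a continuous function with $\psi(t_0,0)=0$.

The projection $P$ is injective on the affine hull of $W(t,x)$. Locally, therefore, $x\in W(t,x)$ if and only if

$$x=e+\psi(t,e)\quad\text{and}\quad e\in R_0(t,e):=PW(t,e+\psi(t,e)). \tag{9}$$

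*Step 2. A contraction on $E$.* Choose a compact interval $J$ that is a neighborhood of $t_0$ in $I$, and a small closed ball $B\subset E$ about $0$, such that Step 1 applies on $J\times B$ and

$$d_H\bigl(W(t,e+\psi(t,e)),K\bigr)\le\tau r\quad\text{on }J\times B.$$

Put $R(t,e)=\{a\in R_0(t,e):\|a\|\le r\}$. This set is nonempty.

Let $t\in J$, $e,e'\in B$ and $a\in R(t,e)$. Put $x=e+\psi(t,e)$ and $x'=e'+\psi(t,e')$. Then $a=Py$ for some $y\in W(t,x)$ with $\|y\|\le2r$. Define $y'$, $X$ and $Y$ as above, and put $a'=Py'\in R_0(t,e')$. Both values of $G$ in (8) vanish, so $\|P^\perp Y\|^2\ge\|P^\perp X\|^2-2\tau\|X\|^2$. Hence

$$\|a'-a\|^2=\|Y\|^2-\|P^\perp Y\|^2\le(k^2+2\tau)\|X\|^2-\|P^\perp X\|^2\le(k^2+2\tau)\|e'-e\|^2. \tag{10}$$

Suppose that $\|a'\|>r$. Take $z\in R_0(t,e')$ with $\|z\|\le\tau r$, and put

$$\lambda=\frac{\|a'\|-r}{\|a'\|-\tau r}\le\frac{\|a'-a\|}{(1-\tau)r},\qquad a''=(1-\lambda)a'+\lambda z.$$

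Since $(1-\lambda)\|a'\|=r-\lambda\tau r$, the point $a''$ lies in $R(t,e')$ and is within $2\lambda\tau r$ of $ra'/\|a'\|$. The latter point is within $\|a'-a\|$ of $a$. Thus, whether or not $\|a'\|>r$,

$$\operatorname{dist}(a,R(t,e'))\le\frac{1+\tau}{1-\tau}\|a'-a\|. \tag{11}$$

By (10) and (11), $R(t,\cdot)$ is a $k_1$-contraction. The argument for (11) also applies when $t$ varies, so continuity of $R_0$ implies continuity of $R$. Extend $R$ to $J\times E$ by $R(t,e)=R(t,\mathrm{Proj}_Be)$.

*Step 3. Product neighborhoods.* The set $R(t_0,0)$ has nonempty interior in $E$, so it contains a ball with some center $o\ne0$ and radius $2\varrho$. Put $n_0=-o/\|o\|$ and $L=2\|o\|/\varrho$. Let $(t,e)$ be so close to $(t_0,0)$ that $\|e\|\le\varrho/2$ and $d_H(R(t,e),R(t_0,0))\le\varrho$.

If $e\notin R(t,e)$, some unit vector $n$ satisfies

$$\langle n,e\rangle>\max_{a\in R(t,e)}\langle n,a\rangle\ge\langle n,o\rangle+\varrho.$$

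Then $\langle n,n_0\rangle>1/L$, so $n$ is a positive multiple of $n_0+u$ with $u\perp n_0$ and $\|u\|\le L$. In the notation of Lemma 2.7, this gives $m_L(t,e)>0$. Conversely, $e\in R(t,e)$ implies $m_L(t,e)\le0$.

By (9), a neighborhood of $(t_0,p)$ in $M$ is thus homeomorphic, with $t$ preserved, to a neighborhood of $(t_0,0)$ in $\{m_L\le0\}$. Lemma 2.7, with constant $k_1$, supplies the product neighborhood required in Lemma 2.5. This proves (i).

**Preparation for (ii) and (iii).** Put $\Delta=1+\sup_{x\in F}\operatorname{diam}Tx$, which is finite because $F$ is bounded. Let $p\in F$, $p_0,\dots,p_m\in Tp$ and $\delta>0$. Let $g:Z\to F$ be continuous with $\|g-p\|<\delta/4$. Let $b_0,\dots,b_m\ge0$ be continuous functions whose sum $\sigma$ satisfies

$$\sigma\le\min\{1,(1-k)\delta/(4\Delta)\}. \tag{12}$$

Apply Lemma 2.2 at $g$ to the points $\mathrm{Proj}_{Tg}p_i$ with weights $b_i$, together with the point $g$ with weight $1-\sigma$. The residual $\rho$ is at most $\sigma\Delta$. We obtain continuous functions $x$ and $u_0,\dots,u_m,u_*\in Tx$ with

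$$x=\sum_{i=0}^mb_iu_i+(1-\sigma)u_*,\qquad\|x-g\|\le\frac{\sigma\Delta}{1-k}\le\frac\delta4,\qquad\|u_i-p_i\|\le\frac\delta2. \tag{13}$$

**Proof of (ii).** Fix $n$ and put $N=2n+1$. For $p\in F$, the convex set $Tp$ contains an $N$-dimensional ball. It therefore contains points $p_0$ and $p_i=p_0+ce_i$ as in Lemma 2.8. Define $\delta$ and $\kappa$ by (4), and put $U_p=\{y\in F:\|y-p\|<\delta/4\}$.

First let $g_1,g_2$ be continuous maps of $n$-cubes into $U_p$. Apply (13) to each, with $m=N$ and $b_0=\dots=b_N=\varepsilon$ for a small constant $\varepsilon>0$. Call the resulting maps $x_1,x_2$. By general position in $\mathbb R^{2n+1}$, there are continuous maps $\xi_1,\xi_2$ with disjoint images and $\|\xi_i-\pi x_i\|\le\kappa\varepsilon$. Lemma 2.8(i) gives maps $\tilde g_i$ into $F$ with $\pi\tilde g_i=\xi_i$. Their images are disjoint, and $\tilde g_i\to g_i$ uniformly as $\varepsilon\to0$.

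Now let $g_1,g_2:I^n\to F$ be arbitrary continuous maps. The cover $\{U_p\}$ of the compact set $F$ has a Lebesgue number. We can therefore subdivide $I^n$ into subcubes so that, for each pair $A_1,A_2$ of them, the sets $g_1(A_1)$ and $g_2(A_2)$ either are disjoint or lie in a common $U_p$. Both alternatives persist under small uniform perturbations.

For a pair of the second kind, construct $\tilde g_i$ on $A_i$ as above, and replace $g_i$ by

$$\Pi\circ\bigl(g_i+(\tilde g_i-g_i)\circ\mathrm{Proj}_{A_i}\bigr).$$

This map equals $\tilde g_i$ on $A_i$. It can be made arbitrarily close to $g_i$, by Lemma 2.3 and the inequality $\operatorname{dist}(y,Ty)\le2\operatorname{dist}(y,F)$. Treating the finitely many pairs in turn, with sufficiently small changes, makes the images disjoint. Lemma 2.4(i) proves (ii).

**Proof of (iii).** We use successive displacements, as in [11]. Fix $p\in F$. Since $Tp$ is weakly compact but not compact, it contains a sequence that converges weakly, but not in norm, to some $p_0\in Tp$. By convexity, there are $c>0$ and unit vectors $e^j\rightharpoonup0$ with $p_0+ce^j\in Tp$. Take $N=1$ in (4), and put

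$$U=\{y\in F:\|y-p\|<\delta/4\},\qquad c_1=\frac{\Delta}{1-k}+\frac{2\kappa}{1-\mu}.$$

The set $U$ is a separable completely metrizable ANR. Let $\mathcal V$ be an open cover of $U$, and let $g_n:I^n\to U$ be continuous. Choose a continuous $\varepsilon:U\to(0,\infty)$, bounded by the right side of (12), such that each set $\{y'\in F:\|y'-y\|\le c_1\varepsilon(y)\}$ lies in a member of $\mathcal V$. A small multiple of $\min\{1,\sup_{V\in\mathcal V}\operatorname{dist}(y,F\setminus V)\}$ will do.

Suppose that $\tilde g_1,\dots,\tilde g_{n-1}$ have been constructed, and let $Y_n$ be the compact union of their images. Apply (13) to $g_n$ with $m=0$ and $b_0=\varepsilon\circ g_n$. The resulting map $x$ does not depend on $j$. Since $x(I^n)-Y_n$ is compact and $\min b_0>0$, we can choose $j$ with

$$|\langle x(z)-y,e^j\rangle|\le\tfrac12\kappa b_0(z),\quad\forall z\in I^n,\ y\in Y_n.$$

Put $e_1=e^j$, $p_1=p_0+ce_1$, $u_1=\mathrm{Proj}_{Tx}p_1$ and $b_1=0$. Then $\|u_1-p_1\|\le k\|x-p\|\le\delta/2$. Apply Lemma 2.8(ii) with $u_2=u_*$, $b_2=1-b_0$ and $\xi=\pi x+\kappa b_0$. It gives a continuous $\tilde g_n:I^n\to F$ with

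$$\|\tilde g_n-g_n\|\le c_1\,\varepsilon\circ g_n,\qquad\|\tilde g_n-y\|\ge\tfrac12\kappa\,\varepsilon\circ g_n,\quad\forall y\in Y_n. \tag{14}$$

Thus $\tilde g_n$ maps into $U$ and is $\mathcal V$-close to $g_n$, and the images are pairwise disjoint.

The images are also locally finite in $U$. Otherwise $\tilde g_{n_i}(z_i)\to y\in U$ for some $n_1<n_2<\cdots$ and some points $z_i$. The second inequality in (14) then gives $\varepsilon(g_{n_i}(z_i))\to0$, and the first gives $g_{n_i}(z_i)\to y$. This contradicts $\varepsilon(y)>0$.

So the images form a discrete family, and $U$ is an $\ell_2$-manifold by Lemma 2.4(ii). Since $p$ was arbitrary, the AR $F$ is an $\ell_2$-manifold, and hence it is homeomorphic to $\ell_2$. □

**Theorem 3.2** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space. If all values of a contraction $T:C\to CC(C)$ are homeomorphic to a space $K$, then $F(T)$ is homeomorphic to $K$.*

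*Proof* Compactness and dimension are topological invariants of convex sets. So one case of Theorem 3.1 applies both to $T$ and to the constant mapping whose value is $Tx_0$, for a fixed $x_0\in C$. The fixed point set of the constant mapping is $Tx_0$. □

For values of varying type, the same tools determine the covering dimension of $F(T)$.

**Corollary 3.3** *Every contraction $T:C\to CC(C)$ satisfies*

$$\dim F(T)=\sup_{p\in F(T)}\dim Tp.$$

*If $F(T)$ is compact and one-dimensional, it is an arc. In particular, not every compact AR is such a fixed point set.*

*Proof* Let $p\in F(T)$ and let $N$ be an integer with $1\le N\le\dim Tp$. Apply (13) to the single point $g=p$, with small weights $b_0=\dots=b_N=\varepsilon$. Lemma 2.8(i), with $\xi(z)=\pi x+z$, embeds the ball $\{z\in\mathbb R^N:\|z\|\le\kappa\varepsilon\}$ in $F(T)$. This gives the lower bound.

The sets $X_j=\{p\in F(T):\dim Tp\le j\}$ are closed. Let $p\in F(T)$ have $\dim Tp=j$, and let $P$ be the orthogonal projection onto the linear space parallel to $Tp$. For $x\in X_j$ near $p$, the linear space parallel to $Tx$ is the graph of a map $\Lambda(x)$, as in Step 1, and $\Lambda(x)\to0$ as $x\to p$. For $x'\in X_j$, the relations $x\in Tx$ and $\operatorname{dist}(x',Tx)\le k\|x'-x\|$ give

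$$\|P^\perp(x'-x)\|\le(k+2\|\Lambda(x)\|)\|x'-x\|.$$

So $P$ is bi-Lipschitz on a neighborhood of $p$ in $X_j$. The countable closed sum theorem for dimension gives the upper bound.

Suppose that $F(T)$ is compact and one-dimensional. No fixed point has a singleton value, since it would then be the only fixed point. Thus $F(T)=X_1\setminus X_0$ embeds locally in $\mathbb R$. A compact AR with this property and more than one point is an arc. □

The next consequence concerns nonexpansive mappings, without any endpoint condition.

**Corollary 3.4** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex, and let $T:C\to CC(C)$ be nonexpansive. Then $F(T)$ is the intersection of a sequence of topological closed $d$-balls, each contained in the interior of the preceding one. Hence $\mathbb R^d\setminus F(T)$ is homeomorphic to $\mathbb R^d\setminus\{0\}$.*

*Proof* Extend $T$ to $\mathbb R^d$ by projection. Let $B$ be a closed ball containing all points within distance $1$ of $C$, and put $T_\varepsilon=(1-\varepsilon)T+\varepsilon B$. For $0<\varepsilon<1$, the set $F(T_\varepsilon)$ is a $d$-ball by Theorem 3.1(i). If $0\le\varepsilon'<\varepsilon$, then $T_\varepsilon x$ contains the closed $(\varepsilon-\varepsilon')$-neighborhood of $T_{\varepsilon'}x$. So $F(T_\varepsilon)$ contains the $\frac12(\varepsilon-\varepsilon')$-neighborhood of $F(T_{\varepsilon'})$. The intersection of the balls $F(T_\varepsilon)$ is $F(T)$. The last assertion is Brown's theorem on such intersections [18]. □

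**Example 3.5** The following mappings of $\mathbb R^2$ show that two hypotheses of Theorem 3.2 are needed. Neither fixed point set is homeomorphic to a convex set.

(a) The mapping $T(s,y)=[-1,1]\times[-k|s|,k|s|]$ is a $k$-contraction whose values have dimensions one and two. Its fixed point set consists of two triangles with a common vertex.

(b) The mapping

$$T(s,y)=[-1,1]\times\Bigl\{\max\bigl\{0,\,1-\sqrt{s^2+(1-y)^2}\bigr\}\Bigr\}$$

is nonexpansive, and all its values are segments. Its fixed point set is the triod $([-1,1]\times\{0\})\cup(\{0\}\times[0,1])$.

## 4 Application to variational inequalities

We return to the problem of [2]. Let $f$ be as in Lemma 2.6, and put $\mathrm{Sol}(f,C)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. The choice $f(x,y)=\langle Ax,y-x\rangle$, with $A$ monotone and continuous, gives the classical variational inequality. Let $h:C\to C$ be a contraction with constant $\alpha$. Let $S:C\to C$ be a $\beta$-strict pseudo-contraction, that is, $0\le\beta<1$ and

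$$\|Sx-Sy\|^2\le\|x-y\|^2+\beta\|(x-Sx)-(y-Sy)\|^2,\quad\forall x,y\in C.$$

For $\vartheta>0$, let $\Sigma_\vartheta$ be the set of pairs $(x,u)$, with $x\in C$ and $u\in Tx$, that solve the regularized problem

$$f(x,y)+\bigl\langle(x-u)+(x-Sx)+\vartheta(x-hx),\,y-x\bigr\rangle\ge0,\quad\forall y\in C. \tag{15}$$

For single-valued nonexpansive $T$, this problem has exactly one solution. Part (i) below is the multivalued form of that fact. Part (ii) follows the standard viscosity argument (compare [2, 19, 20]) and explains the role of the endpoint condition: it makes a whole copy of $K$ shrink to a point.

**Theorem 4.1** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space, and let $f$, $S$ and $h$ be as above. Let $T:C\to CC(C)$ be nonexpansive, with all values homeomorphic to $K$.*

(i) *For every $\vartheta>0$, the set $\Sigma_\vartheta$ is homeomorphic to $K$.*

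(ii) *Suppose also that $K$ is compact, that $\mathcal F=F(T)\cap F(S)\cap\mathrm{Sol}(f,C)\ne\emptyset$, and that $Tp=\{p\}$ for all $p\in\mathcal F$. Then $\Sigma_\vartheta$ converges in the Hausdorff metric to $\{(q,q)\}$ as $\vartheta\to0$, where $q$ is the unique point of $\mathcal F$ with*

$$\langle q-hq,p-q\rangle\ge0,\quad\forall p\in\mathcal F. \tag{16}$$

*Proof* (i) The operators $\mathrm{Id}-S$ and $\alpha\,\mathrm{Id}-h$ are monotone and Lipschitz. Apply Lemma 2.6 to the bifunction

$$f(x,y)+\langle x-Sx+\vartheta(\alpha x-hx),\,y-x\rangle$$

with $\omega=1+\vartheta(1-\alpha)>1$. It shows that (15) is equivalent to $x=\Phi u$, where $\Phi:H\to C$ is a $(1/\omega)$-contraction. Therefore

$$\Sigma_\vartheta=\{(\Phi u,u):u\in F(T\circ\Phi)\}.$$

The mapping $T\circ\Phi$ is a contraction with values homeomorphic to $K$, so Theorem 3.2 applies.

(ii) Let $(x,u)\in\Sigma_\vartheta$ and $p\in\mathcal F$. Then $f(x,p)\le0$ and $\|u-p\|\le\|x-p\|$. Taking $y=p$ in (15) gives

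$$\begin{aligned}\tfrac12\|x-u\|^2+\tfrac{1-\beta}2\|x-Sx\|^2&\le\vartheta\langle hx-x,x-p\rangle\\&\le\vartheta\bigl(\langle hp-p,x-p\rangle-(1-\alpha)\|x-p\|^2\bigr).\end{aligned} \tag{17}$$

Let $\vartheta_n\to0$ and $(x_n,u_n)\in\Sigma_{\vartheta_n}$. By (17), $\{x_n\}$ is bounded, $x_n-u_n\to0$ and $x_n-Sx_n\to0$. Pass to a subsequence with $x_n\rightharpoonup\bar x$. The demiclosedness principles for strict pseudo-contractions and for compact-valued nonexpansive mappings [2, Lemmas 2.8 and 2.11] give $\bar x\in F(S)\cap F(T)$.

By (15), monotonicity and weak lower semicontinuity of $f(y,\cdot)$, we have $f(y,\bar x)\le0$ for all $y\in C$. For $y_s=(1-s)\bar x+sy$ with $0<s\le1$, convexity gives $0=f(y_s,y_s)\le sf(y_s,y)$. Letting $s\to0$ yields $f(\bar x,y)\ge0$. Thus $\bar x\in\mathcal F$.

Now (17) with $p=\bar x$ shows that $x_n\to\bar x$, and so $u_n\to\bar x$. The first inequality in (17) shows that $\bar x$ solves (16). That solution is unique because $\mathrm{Id}-h$ is strongly monotone. Every sequence $(x_n,u_n)$ as above therefore has a subsequence converging to $(q,q)$, which proves (ii). □
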